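# Aligned Diffusion without Atom Mappings: Lipschitz Canonical Forms for Graphs of Bounded Degree and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned diffusion models for retrosynthesis need an atom mapping between each product and its reactants. We show that, on graphs of bounded degree and bounded treewidth, this mapping can be replaced by numbering each molecule on its own. We construct a polynomial-time canonical form, using one random seed shared by all graphs, under which two $n$-node graphs at edit distance $r$ differ in only $r\,\mathrm{polylog}(n)$ entries in expectation. The exponent of the logarithm depends on the degree and the treewidth. Without the treewidth bound, a factor $\Omega(n)$ is unavoidable for labelled graphs of degree eight.

## 1. Introduction

A chemical reaction usually changes only a few bonds. Laabid et al. (2024) showed that a permutation equivariant denoiser cannot exploit this in one step, even when the reaction changes nothing. Their remedy is to *align* product and reactants through an atom mapping, so that the network can copy everything outside the reaction centre. The mapping is extra supervision, supplied separately for every training reaction.

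Canonicalization would remove this supervision. One numbers the atoms of each molecule by a fixed rule and pairs atoms with equal numbers. The obstacle is instability, since breaking one bond can reorder an entire molecule. A useful rule must give close adjacency tables to *every* pair of similar molecules, although it sees only one molecule at a time. It must also make consistent choices among identical fragments, inside symmetric ring systems and along periodic chains.

In this paper: **1) We construct a canonical form with polylogarithmic expected Lipschitz constant** for graphs of any fixed degree and treewidth. It is randomized through a shared seed and runs in polynomial time. **2) We show that the treewidth assumption cannot be dropped**, using labelled graphs of degree eight. **3) We obtain few-step diffusion without atom mappings** on the graphs of 1), assuming a separate mask state and an exact denoiser.

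## 2. Related Work

Canonicalization is an established alternative to equivariance. Zhou et al. (2026) apply it to molecular diffusion and analyse its effect on training variance. Dym et al. (2024) show that continuous canonicalization is impossible for common group actions. In retrosynthesis, Zhong et al. (2022) use atom mappings to reduce the mismatch between the SMILES strings of products and reactants. Finding a mapping with the fewest edits is NP-hard even for trees (Grohe et al., 2018). Graphs of bounded degree have polynomial-time canonical forms (Babai and Luks, 1983), but without a stability guarantee.

The closest results we know concern objects that come with an order. Cormode and Muthukrishnan (2007) parse strings so that an edit or block move changes few substring counts, and Garofalakis and Kumar (2005) extend this to ordered trees. These methods return count vectors. Our problem requires a numbered copy of the input, and the input has neither an order nor a preferred decomposition.

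Our proof borrows the following tools:

- important cuts (Marx, 2006; Chen et al., 2009) and anti-isolation (see Pilipczuk and Wahlström, 2018);
- the lattice of minimum cuts (Picard and Queyranne, 1980);
- protrusion replacement (Bodlaender et al., 2016);
- minimizers (Schleimer et al., 2003), with periodic regions treated separately as in Kempa and Kociumaka (2019);
- the stabilization argument for group shifts (Kitchens, 1987);
- memoryless assignment (Berger et al., 2022).

The lower bound combines the Fourier argument of Khot and Naor (2006) with the gadgets of Cai et al. (1992), which O'Donnell et al. (2014) used for robust isomorphism.

## 3. Methods

A graph $\mathbf X$ on the nodes $1,\dots,n$ is a table with one label for each node and each unordered pair. The label $\perp$ marks a missing bond, and smaller molecules are padded with isolated blank nodes. Let $h(\mathbf X,\mathbf Y)$ be the number of entries in which two tables differ. The *edit distance*

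$$d(\mathbf X,\mathbf Y)=\min_{\mathbf P}h(\mathbf X,\mathbf P\mathbf Y)$$

is the cost of the best atom mapping. Here $\mathbf P$ ranges over node permutations.

A *seeded canonical form* is a map $c_\omega$ such that, for every seed $\omega$, the graph $c_\omega(\mathbf X)$ is isomorphic to $\mathbf X$ and $c_\omega(\mathbf P\mathbf X)=c_\omega(\mathbf X)$ for all $\mathbf P$. It is *$L$-Lipschitz* on a class of graphs if every pair in the class satisfies

$$\mathbb E_\omega\,h\big(c_\omega(\mathbf X),c_\omega(\mathbf Y)\big)\le L\,d(\mathbf X,\mathbf Y).\tag{1}$$

Write $c_\omega(\mathbf X)=\mathbf P_{\mathbf X}\mathbf X$. Then $\mathbf P^{\mathbf Y\to\mathbf X}=\mathbf P_{\mathbf X}^{\top}\mathbf P_{\mathbf Y}$ is an atom mapping whose expected cost is at most $L$ times the optimum. These mappings compose consistently along any multi-step route.

### 3.1. Theoretical results on canonical alignment

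Molecular graphs have bounded degree, and nearly all compounds in biological pathways have treewidth at most three (Yamaguchi et al., 2003). Our main result covers all fixed values of both parameters.

**Theorem 1.** *(Lipschitz canonical forms) For all $w$ and $\Delta$ there is a constant $C$ with the following property. For every $n\ge3$, the labelled $n$-node graphs of treewidth at most $w$ and maximum degree at most $\Delta$ have a seeded canonical form that is $(\log_2 n)^C$-Lipschitz. For fixed $w$ and $\Delta$, it is computable in polynomial time from a seed of polynomial length.*

The proof is in Apps. A and B. It makes no asymmetry or genericity assumption, and it allows any label alphabet.

Any canonical form is $O(n)$-Lipschitz on graphs of bounded degree. Without the treewidth bound, this trivial guarantee is the best possible.

**Theorem 2.** *(Degree alone does not suffice) For infinitely many $n$, every seeded canonical form on $n$-node graphs of maximum degree eight, with $O(n)$ node labels, has Lipschitz constant $\Omega(n)$. This holds regardless of running time.*

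The proof is in App. C.

### 3.2. Building the Canonical Form

**Canonical cuts** We select a set of edges that commutes with isomorphisms and changes by $O(1)$ edges under an edit. Every remaining component has $O(1)$ attachments. It is either small or consists mostly of long *tubes* of constant width.

**Cutting tubes** Minimum cuts give each tube a coordinate, which is intrinsic away from its ends. We cut where hashed local views are minimal. In periodic regions, where hashing cannot break ties, we cut at regular intervals. Different choices of interval then give nearly isomorphic results.

**Gadgets and recursion** We move each piece into a separate component and leave a constant-size gadget in its place. The gadget has the same symmetries on its attachments and the same effect on treewidth. Component sizes fall from $N$ to $N^{1-c}$, while edit distances grow by a constant factor. After $O(\log\log n)$ rounds the components have constant size.

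**Numbering** Undoing the rounds gives a grammar for the graph whose symbol counts are stable. We assemble the output from these counts alone.

## 4. Application to Aligned Diffusion

Fix one seed and train on the pairs $(c_\omega(\mathbf X),c_\omega(\mathbf Y))$. We use absorbing diffusion (Austin et al., 2021), in which each entry is masked by step $t$ with probability $t/T$. The mask is a separate symbol. This differs from Laabid et al. (2024), who reuse $\perp$.

**Theorem 3.** *(Few steps without atom mappings) Let $p(\mathbf X\mid\mathbf Y)$ be a reaction distribution on isomorphism classes of graphs as in Theorem 1, with at most $A$ labels and $d(\mathbf X,\mathbf Y)\le r$. Let $L=(\log_2 n)^C$ be the Lipschitz constant from that theorem. With the exact posterior denoiser, the $T$-step factorized sampler $\hat p_\omega$ satisfies, for every $\mathbf Y$,*

$$\mathbb E_\omega\,\mathrm{KL}\big(p(\cdot\mid\mathbf Y)\,\|\,\hat p_\omega(\cdot\mid\mathbf Y)\big)\le\frac{rL\ln(eAn^2)+1}{T}.$$

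The proof is in App. D. The number of steps is therefore governed by the size of the reaction centre, up to polylogarithmic factors.

### 4.1. Conclusion

On graphs of bounded degree and treewidth, a single numbering rule aligns all reactions, each within a polylogarithmic factor of the best mapping in expectation. The result is asymptotic: our exponent is very large, and we report no experiments. The mapping controls the number of edits and need not follow the chemical mechanism. We leave open whether the exponent can be made independent of the treewidth, and whether the theorem extends to planar graphs of bounded degree.

# Appendices

App. A develops the structure of small cuts, and App. B uses it to prove Theorem 1. Apps. C and D prove Theorems 2 and 3.

## A. Details on Small Cuts

In Apps. A and B, fix $w\ge1$ and $\Delta\ge2$. All graphs have treewidth at most $w$ and degree at most $\Delta$. The letter $C$ denotes constants that depend only on $w$, $\Delta$ and any displayed arguments. Set
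$$K=4(w+1)\Delta,\qquad m_0=3\cdot K!.$$

Write $\partial A$ for the number of edges leaving a vertex set $A$, and $e(A,B)$ for the number of edges between $A$ and $B$. A *$b$-set* is a nonempty connected set with $\partial A\le b$. A set *splits* another if it contains some but not all of it. Thus $A$ splits at most $\partial A$ disjoint connected sets.

### A.1. Two Counting Lemmas

**Lemma 1.** *A $b$-set $X$ with $|X|\ge2$ can be partitioned into at most $C(b)$ $K$-sets of size at most $|X|/2$.*

*Proof.* For any vertex weights, there are at most $w+1$ vertices of $X$ whose removal leaves components of at most half the weight. Partition $X$ into these vertices and components. This cuts at most $K/4$ edges and creates at most $C$ parts.

Do this once with unit weights. Then repeat on each part with boundary $\beta>K$, weighting each vertex by its edges that leave the part. The new boundaries are at most $\beta/2+K/4$, so boundedly many repetitions suffice. □

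**Lemma 2.** *Consider $b$-sets that all contain a vertex $v$.*

*(a) If each has a private vertex, lying in none of the others, there are at most $3\cdot b!$ of them.*

*(b) If each contains at most $z$ vertices of a set $W$, their union contains at most $C(b)z$ vertices of $W$.*

*Proof.* (a) Let $m(b)$ be the maximum number, so $m(0)=1$. Call the sets $A_1,A_2,\dots$. For $j>1$, the set $A_j$ splits $A_1$, so an edge inside $A_1$ leaves $A_j$. Hence the component of $A_j\setminus A_1$ containing its private vertex is a $(b-1)$-set in $G-A_1$. It contains the outer end of one of the at most $b$ edges leaving $A_1$. Grouping by that end gives $m(b)\le1+b\,m(b-1)$, so $m(b)\le3\cdot b!$.

(b) Put $m=3\cdot b!+1$, and suppose the union has more than $m^2z$ vertices of $W$. Sample $m$ of them independently, each with a set containing it. The $i$th vertex lies in the $j$th set, for $i\ne j$, with probability below $m^{-2}$. So with positive probability all $m$ vertices are private, contradicting (a). □

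In particular, the union of all $b$-sets of size at most $z$ through a vertex has at most $C(b)z$ vertices. We call this union a *ball*.

### A.2. Tubes

A *$t$-tube of width $\mu$*, where $1\le\mu\le K/2$, is a sequence of disjoint connected *blocks* $S_1,\dots,S_m$ with union $T$, such that:

- each block has between $0.9t$ and $4t$ vertices;
- consecutive blocks are joined by exactly $\mu$ edges, and other pairs of blocks by none;
- the edges leaving $T$ are $\mu$ *entering* edges at $S_1$ and $\mu$ *exiting* edges at $S_m$;
- every $L\subseteq T$ has $\operatorname{cut}(L)\ge\mu$.

Here $\operatorname{cut}(L)$ counts the edges between $L$ and $T\setminus L$, the entering edges at $T\setminus L$, and the exiting edges at $L$. By Menger's theorem, $\mu$ edge-disjoint paths run from the entering to the exiting edges. They visit the blocks in order. Any interval of blocks is again a tube.

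Call $L$ a *prefix* if $\operatorname{cut}(L)=\mu$. Examples are $\varnothing$ and $P_i=S_1\cup\dots\cup S_i$. By submodularity, prefixes are closed under union and intersection. Let $L^+(v)$ be the smallest prefix containing $v$, and $L^-(v)$ the largest avoiding it. The *coordinate* of $v$ is

$$p(v)=|L^+(v)|+|L^-(v)|.$$

Reversing the tube replaces $p$ by $2|T|-p$. A *segment* is a set $L_2\setminus L_1$ that contains a block, where $L_1\subseteq L_2$ are prefixes. Its two *ends* are the edge sets counted by $\operatorname{cut}(L_1)$ and $\operatorname{cut}(L_2)$.

**Lemma 3.** *(a) If $v\in S_i$, then $\big|p(v)-2|P_i|\big|\le4Kt$. Hence $p$ changes by at most $\sigma:=16Kt$ along an edge of $T$.*

*(b) Each set $\{p<x\}$ is a prefix.*

*(c) On a segment, apart from $Ct$ vertices near its ends, $p-2|L_1|$ depends only on the segment and its two ends.*

*Proof.* The edges counted by a prefix $L$ lie one on each of the $\mu$ paths. If $S_j\subseteq L$, they all come after the paths reach $S_j$, so the connected set $P_j$ lies in $L$. Symmetrically, if $L$ misses a block, it misses all later blocks. At most $\mu$ blocks are split. Therefore
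$$P_j\subseteq L\subseteq P_{j+\mu}\quad\text{for some }j.$$
This gives $P_{i-\mu}\subseteq L^+(v)\subseteq P_i$ and $P_{i-1}\subseteq L^-(v)\subseteq P_{i-1+\mu}$, with indices truncated to $[0,m]$. Part (a) follows.

If $u\in L^+(v)$, then $L^+(u)\subseteq L^+(v)$ and $L^-(u)\subseteq L^-(v)$, so $p(u)\le p(v)$. Thus $\{p<x\}$ is a union of prefixes, which proves (b).

Away from the ends of a segment, both $L^\pm(v)$ lie between $L_1$ and $L_2$. The prefixes in that range are determined by the segment and its ends, which proves (c). □

**Lemma 4.** *Let $T,T'$ be $t$-tubes in one graph. All but $Ct$ vertices of $T\cap T'$ lie in at most $C$ disjoint sets, each a segment of both tubes with the same two ends.*

*Proof.* Since $\partial T\le K$, at most $K$ blocks of $T'$ are split by $T$, and the blocks of $T'$ inside $T$ form at most $C$ intervals. Divide one interval into consecutive groups $X_1,\dots,X_g$ of $5K$ blocks, discarding the remainder. Discard the whole interval if $g<4$.

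Each $X_i$ is a $K$-set with more than $4Kt$ vertices, so it contains a block $S_{x_i}$ of $T$. Being connected, it lies entirely on one side of $S_{x_j}$ for each $j\ne i$. The indices $x_i$ are monotone, since otherwise two adjacent groups would lie on opposite sides of some $S_{x_j}$. Orient the tubes so that the indices increase.

Put $L=P_{x_2}\cup X_2$. The edges counted by $\operatorname{cut}(L)$ are exactly those between $X_2$ and $X_3$, so the width $\mu'$ of $T'$ is at least $\mu$. The $\mu'$ disjoint paths of $T'$ from $X_1$ to $X_3$ stay in $T$ and cross $S_{x_2}$, so $\mu'\le\mu$. Hence $L$ is a prefix. So is $L\cup X_3\cup\dots\cup X_{g-1}$, whose counted edges join $X_{g-1}$ to $X_g$. The required segment is $X_3\cup\dots\cup X_{g-1}$. □

Put $\rho=2(K!+3)\sigma$. A *position* is a half-integer $x$. It is *allowed* if $2\rho\le x\le2|T|-2\rho$. We use three further terms:

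- *Level $x$* is the set of $\mu$ edges counted by the prefix $\{p<x\}$.
- The *stretch* $(x,y)$ is the labelled subgraph induced on $\{x<p<y\}$. By Lemma 3, it has $(y-x)/2\pm Ct$ vertices.
- The *view* at $x$ is the isomorphism class of the labelled subgraph induced on $\{|p-x|\le\rho\}$, with each vertex annotated by $p-x$.

Local isomorphisms need not fit together in general. The next lemma shows that periodic ones do.

**Lemma 5.** *Let $\sigma<\ell\le2\sigma$. Suppose the positions $x+i\ell$ in one tube and $x'+i\ell$ in another, for $0\le i\le m$, are allowed and all have the same view. Then the stretches $(x,x+m\ell)$ and $(x',x'+m\ell)$ are isomorphic by a map that shifts coordinates by $x'-x$.*

*Proof.* If $m\le K!+1$, one view suffices. Otherwise let $E_i$ be level $x+i\ell$. No edge lies in two of these levels. Write $[i,j]$ for the stretch between $E_i$ and $E_j$, with those edges retained as half-edges. All maps below preserve labels and relative coordinates.

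For $1\le k\le i$, let $\Gamma_k(i)$ be the group of permutations of $E_i$ induced by automorphisms of $[i-k,i]$. Let $\Gamma_0(i)$ be the full symmetric group. These groups decrease with $k$. Also, $\Gamma_{k+1}(i+1)$ consists of the actions on $E_{i+1}$ of those automorphisms of $[i,i+1]$ whose action on $E_i$ lies in $\Gamma_k(i)$.

For $k\le K!$, the view determines $|\Gamma_k(i)|$, which is therefore independent of $i$. So for some $k<K!$ we have $\Gamma_k(i)=\Gamma_{k+1}(i)$ for all $i\ge k+1$. The recursion propagates this equality, giving $\Gamma_k(i)=\Gamma_i(i)$ for all $i\ge k+1$.

One view gives an isomorphism on $[0,k+1]$. Suppose $\psi$ is an isomorphism on $[0,i]$. The view at $E_i$ gives an isomorphism $\varphi$ on $[i-k,i+1]$. The action of $\psi^{-1}\varphi$ on $E_i$ lies in $\Gamma_k(i)=\Gamma_i(i)$, so it is induced by an automorphism $\alpha$ of $[0,i]$. Now $\psi\alpha$ and $\varphi$ agree on $E_i$, and they glue to an isomorphism on $[0,i+1]$. □

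### A.3. Clusters

Put $\varepsilon=1/(40Km_0)$ and $\delta=(\varepsilon/K)^K$. A $K$-set $A$ is *solid* if every $S\subseteq A$ with $|S|\ge\varepsilon|A|$ has $\partial S\ge\partial A$. Its *scale* is the power of two $t$ with $t\le|A|<2t$.

Two solid sets of scale $t$ are *linked* if they share at least $2\varepsilon t$ vertices. A *cluster* of scale $t$ is the union of a connected component of this link graph.

**Lemma 6.**

*(a) Every $K$-set $Y$ contains a solid set of size at least $\delta|Y|$.*

*(b) A vertex lies in at most $m_0$ pairwise unlinked solid sets of one scale.*

*(c) Let $R$ be the union of a link-connected collection of solid sets of scale $t$. If $S$ contains at least $2\varepsilon t$ vertices of one of them, then $\partial(S\cup R)\le\partial S$. In particular, $R$ is a $K$-set.*

*(d) If $\varepsilon t>4Kt'$, every $t'$-tube with at least $2t$ vertices is covered by solid sets of scale $t$.*

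*(e) A cluster of scale $t$ contains at most $C$ disjoint $t$-tubes that cover all but $Ct$ of its vertices. These tubes and their neighbours lie in this cluster and in no other cluster of scale $t$.*

*Proof.* (a) If the current set is not solid, take a violating subset. It has at most $K$ components. Pass to the largest, which has smaller boundary. This happens at most $K$ times.

(b) Among $m_0+1$ such sets, each would have a private vertex, because $2\varepsilon t\,m_0<t$. This contradicts Lemma 2(a).

(c) Add the sets one at a time, following links. Each step uses
$$\partial(S\cup A)\le\partial S+\partial A-\partial(S\cap A)\le\partial S.$$

(d) Let $I$ be an interval of blocks with size in $[t,2t)$. Such intervals cover the tube, and $\partial I=2\mu$. A subset of $I$ with more than $4Kt'$ vertices and boundary below $2\mu$ would contain a whole block. Each of the $\mu$ paths would then enter and leave it, a contradiction. So $I$ is solid.

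(e) We first treat one shortest path $A_0,\dots,A_J$ in the link graph.

*Overlaps.* Let $B$ be any solid set of scale $t$. A path member that meets $B$ without being linked to it contains the inner end of an edge leaving $B$. Members of equal index parity are pairwise unlinked. By (b), there are at most $2Km_0$ such members. Thus
$$\text{path members not linked to }B\text{ cover at most }t/10\text{ vertices of }B.\tag{2}$$

*Blocks.* Put $Q_i=A_0\cup\dots\cup A_{2i}$ and $S_i=Q_i\setminus Q_{i-1}$. By (2), $S_i$ contains at least $0.9t$ vertices of $A_{2i}$. Also $|S_i|<4t$.

For $i\ge2$ with $2i+2\le J$, let $X=Q_i$ and $X'=A_{2i-1}\cup\dots\cup A_{2i+2}$. The set $X\setminus X'$ contains $0.9t$ vertices of $A_0$, and $X'\setminus X=S_{i+1}$. By (c), we have $\partial(X\setminus X')\ge\partial X$ and $\partial S_{i+1}\ge\partial X'$. On the other hand,
$$\partial(X\setminus X')+\partial(X'\setminus X)=\partial X+\partial X'-2e\big(X\cap X',\,V\setminus(X\cup X')\big).$$
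Hence $S_i\subseteq X\cap X'$ has no edge leaving $Q_{i+1}$, and $\partial S_{i+1}=\partial X'\le K$.

The set $S_{i+1}$ has at most $K$ components, and one contains at least $2\varepsilon t$ vertices of $A_{2i+2}$. By (c), that component already has boundary at least $\partial X'$. So $S_{i+1}$ is connected.

*Tubes.* By (c), $\partial Q_i$ is nonincreasing. Discard $S_1$, $S_2$, the last block, the blocks adjacent to $Q_1$, and the blocks at which $\partial Q_i$ drops. At most $C$ intervals remain. Their blocks have outside edges only to neighbouring blocks, and
$$0=\partial Q_i-\partial Q_{i-1}=e(S_i,S_{i+1})-e(S_{i-1},S_i).$$
So the width $\mu$ is constant on each interval. For an interval $T=Q_j\setminus Q_i$ and $L\subseteq T$, part (c) gives
$$\partial Q_i-\mu+\operatorname{cut}(L)=\partial(Q_i\cup L)\ge\partial Q_j=\partial Q_i.$$
Thus $T$ is a tube.

*Exclusivity.* A solid set of scale $t$ splits at most $K$ blocks and contains at most two. If it meets a block at least $K+3$ blocks from both ends, it therefore lies inside $T$. By (2), it is linked to a path member. Trimming $K+4$ blocks from each end gives the last assertion of (e).

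*Covering.* Fix $A_0$. The cluster is covered by the unions of shortest paths starting at $A_0$. These unions are $K$-sets through a common vertex. In a minimal subcover each has a private vertex, so at most $m_0$ are needed.

Finally, list the resulting tubes and remove from each the blocks that meet earlier tubes. The earlier tubes have total boundary at most $C$. So this creates at most $C$ intervals and loses at most $C$ blocks. □

### A.4. A Stable Canonical Cut

**Proposition 1.** *There is a power of two $C_0$ with the following property. For every power of two $s$, with $t=C_0s$, there is an edge set $F(G)$, defined componentwise and commuting with isomorphisms, such that:*

*(i) Each component of $G-F$ contains at most $C$ ends of edges of $F$. All but $Ct$ of its vertices are covered by at most $C$ disjoint $t$-tubes incident with no edge of $F$.*

*(ii) A component of $G$ with at most $N$ vertices, where $N\ge s$, contains at most $(2N/s)^C$ edges of $F$.*

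*(iii) Deleting one edge of $G$ changes $F$ in at most $C$ edges.*

*Proof.* We will take a large constant power of two $M$, and then $C_0>4KM/\varepsilon$.

Let $e$ be an edge leaving a $K$-set $A$. A *step from $A$ through $e$* is a $K$-set $A'$ with
$$A\cup e\subseteq A'\subseteq A\cup X$$
for some $K$-set $X\supseteq e$ of size at most $s$. Call $e$ a *barrier* if it leaves some $K$-set of size at most $Ms$ from which there is no step through $e$.

Call the clusters of scale $t$ *top clusters*. Let $F$ consist of:

- all edges leaving a top cluster;
- all edges with both ends outside the top clusters that are barriers or leave a cluster of scale in $[s,Ms]$.

Let $W$ contain the ends of all barriers and of all edges leaving a cluster of scale in $[s,t]$.

**Density.** We claim that
$$\text{a }b\text{-set of size at most }zs\text{ contains at most }C(b,z)\text{ vertices of }W.\tag{3}$$

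For barriers, Lemma 1 reduces this to counting the barriers inside a $K$-set $X$ of size at most $s$. Let $A$ witness such a barrier $e$. Then $A\not\subseteq X$, since otherwise $X$ is a step.

Form an auxiliary graph from $X$ by attaching a separate pendant vertex for each edge leaving $X$. Let $Z$ contain the pendant vertices whose real counterparts lie in $A$, and let $Z'$ contain the others. Call a set *admissible* if it contains $Z$, avoids $Z'$, and each of its vertices is connected to $Z$ within it. The set $R=Z\cup(A\cap X)$ is admissible.

Enlarge $R$ without increasing its boundary until it becomes an admissible set $R'$ that cannot be enlarged in this way. The boundary of $R'$ is an *important cut*. For given $Z,Z'$ there are at most $4^K$ important cuts with at most $K$ edges (Cygan et al., 2015, Theorem 8.11).

The set $A\cup(R'\cap X)$ is a $K$-set. It is not a step through $e$, so $e$ leaves $R'$. There are at most $2^K$ choices of $Z$, so $X$ contains at most $K8^K$ barriers.

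For clusters of one scale, choose from each cluster meeting the given $b$-set a member that meets it. These members are pairwise unlinked and have size at least $s$. Each lies inside the $b$-set or contains the inner end of an edge leaving it. By Lemma 6(b), there are at most $m_0(z+b)$ of them. Each cluster has boundary at most $K$, and there are boundedly many scales. This proves (3). Iterating Lemma 1 on a whole component now gives (ii).

**Proof of (i).** Let $U$ be a component of $G-F$.

Suppose $U$ lies in a top cluster $R$. The tubes from Lemma 6(e) are incident with no edge of $F$, so each lies inside $U$ or misses it. The rest of $R$ has at most $Ct$ vertices and boundary at most $C$. Applying (3) to its components proves (i).

Suppose instead that $U$ avoids the top clusters. It suffices to place $U$ inside a $C$-set of size at most $Ct$, and then apply (3) with the empty collection of tubes.

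Start with a single vertex $A\subseteq U$. While $|A|\le Ms$ and $U\not\subseteq A$, some edge of $U$ outside $F$ leaves $A$. It is not a barrier, so take a step through it. If the process ends with $U\subseteq A$, we are done.

Otherwise $Ms<|A|\le(M+1)s$, and $A$ contains a solid set $B$ with $|B|\ge\delta Ms$. Every vertex of $A$ lies in a $K$-set of size at most $s$ that meets $U$. If $B$ missed $U$, each such set meeting $B$ would contain the inner end of an edge leaving $B$. Then $B$ would lie in $K$ balls, each of size at most $C(K)s$. We choose $M$ large enough to exclude this and to ensure $\delta M\ge1$.

So $U$ meets a cluster $R$ of scale in $[s,Ms]$, and hence $U\subseteq R$. Take the tubes of $R$ from Lemma 6(e). Those with at least $2t$ vertices lie in top clusters by Lemma 6(d), so they miss $U$. Removing them from $R$ leaves at most $Ct$ vertices with boundary at most $C$. One component of this remainder contains $U$.

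**Proof of (iii).** Let $G'=G-uv$. The solid sets avoiding $u$ and $v$ are the same in both graphs. A cluster of one graph is therefore also a cluster of the other, unless one of its members meets a solid set of the same scale, in either graph, that contains $u$ or $v$.

Such a member lies in a $(2K+2)$-set of $G$ of size at most $4t$ through $u$ or $v$. So it lies in one of two balls of size at most $Ct$. By Lemma 6(b), at most $C$ clusters change. Their boundaries contain at most $C$ edges.

Any other edge, apart from $uv$, can change its status only by changing whether it is a barrier, or whether one of its ends lies in a top cluster. In either case, one of its ends lies in a $(2K+2)$-set of $G$ of size at most $4t$ through $u$ or $v$. That end also belongs to $W(G)\cup W(G')$. By (3), applied in both graphs, and Lemma 2(b), there are at most $C$ such vertices. □

## B. Proof of Theorem 1

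Let $d_0$ be the least number of insertions and deletions of labelled edges and isolated labelled vertices that make two graphs isomorphic. Then $d_0\le(2\Delta+2)d$. Deletions can be done first, so every intermediate graph is a subgraph of one of the two graphs.

Let $\mathcal G(N)$ be the class of our graphs whose components have at most $N$ vertices. It is closed under subgraphs. Hence Lipschitz bounds for $d_0$ on $\mathcal G(N)$ need only be checked for single deletions.

A *hash* assigns independent uniform numbers in $[0,1]$ to finite objects. Different uses below have independent hashes. Together they form the seed.

### B.1. Replacing Pieces by Gadgets

Let $F$ be a set of *marked* edges in $H$, such that each component of $H-F$ contains at most $b$ ends of marked edges. Here $b$ will be a constant depending only on $w$ and $\Delta$.

Subdivide each marked edge with two new vertices, called *stubs*. The middle edge is a *link* and keeps the original label. Subdivision preserves our degree and treewidth bounds. A *piece* is a component left after deleting the links.

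Call two pieces with ordered stubs *equivalent* if:

- they have the same number of stubs;
- their automorphisms induce the same permutation group on the stubs;
- gluing any graph to the stubs gives treewidth at most $w$ for both pieces or for neither.

For at most $b$ stubs, the last condition has finitely many classes. This is the standard finite-index property of treewidth (Courcelle, 1990; Lagergren and Arnborg, 1991). Thus there are finitely many equivalence classes. Fix one piece from each.

For every isomorphism type $\tau$ of piece, fix a representative $P_\tau$ with ordered stubs. Its *gadget* $Z_\tau$ is the fixed equivalent piece, with $\tau$ added to its vertex labels. Gadgets are connected and have at most $C$ vertices.

The *skeleton* is obtained by replacing every piece with its gadget and keeping the links. Define $\operatorname{Rep}(H,F)$ as the disjoint union of the skeleton and all the pieces. Labels also record the roles of skeleton vertices, stubs and links.

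**Lemma 7.** *The isomorphism class of $\operatorname{Rep}(H,F)$ is well defined and satisfies the degree and treewidth bounds. Regard marks as edge labels. If two marked graphs as above are at distance $k$ in $d_0$, their images are at distance at most $Ck$.*

*Proof.* Two identifications of a piece with $P_\tau$ differ by an automorphism. Its action on the stubs is also induced by an automorphism of $Z_\tau$. So the skeleton is well defined up to isomorphism. Replacing pieces one at a time preserves both bounds.

Identify the common parts of the two marked graphs. The unions of their pieces differ in at most $Ck$ vertices and edges. At most $Ck$ pieces are not common, and each accounts for at most $C$ vertices and edges of the skeleton. □

### B.2. Shrinking Components

**Proposition 2.** *There are constants $c>0$ and $N_0$ such that, for $N\ge N_0$, two successive replacements give a seeded map $\operatorname{Enc}:\mathcal G(N)\to\mathcal G(N^{1-c})$ with*
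$$\mathbb E\,d_0(\operatorname{Enc}G,\operatorname{Enc}G')\le C\,d_0(G,G').$$
*In each replacement, the isomorphism type of a marked component depends only on its unmarked type and the seed.*

*Proof.* Let $s$ be the largest power of two at most $N^{1-2c}$, and put $t=C_0s$. The first replacement is $H=\operatorname{Rep}(G,F(G))$, with $F$ from Proposition 1. Choose $c\le1/8$ small enough that, by part (ii), skeleton components have at most $C\sqrt N$ vertices.

**The second marking.** We leave skeleton components unmarked. For each type of piece, fix a cover by tubes as in Proposition 1(i), independently of the seed.

The *context* of a position $x$ in a tube is the word of views at $x-2t,\dots,x+2t$. A *context class* identifies a context with the one obtained by reversing the tube. Call $x$ *periodic* if its context has a period at most $t$. A *run* is a maximal interval of allowed periodic positions.

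A word with periods $q,q'$ and length at least $q+q'$ has period $\gcd(q,q')$ (Fine and Wilf, 1965). Hence two periodic positions at distance at most $2t$ have the same least period, and all positions between them are periodic. Thus each run has one least period, and different runs are more than $2t$ apart.

Among $t$ consecutive nonperiodic positions, all contexts are distinct, since a repetition would give a period below $t$. Each context class therefore occurs at most twice among them.

Mark the levels at the following allowed positions.

1. The first and last allowed positions, and both ends of each run.
2. Each position whose context class has the least hash in some interval of $t$ consecutive nonperiodic positions.
3. In each run of at least $t$ positions with least period $q$, let $\ell$ be the least multiple of $q$ exceeding $\sigma$. From each end, find the first position whose context class is least within the run, in a fixed order on classes. Starting there, mark every $\ell$th position inward, as far as the midpoint.

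These rules commute with reversal. Consecutive marked positions are at most $Ct$ apart.

A position marked by rule 2 has the least hash among at least $t/4$ classes to its left, or among at least $t/4$ classes to its right. This has probability at most $8/t$. So any $t$ consecutive positions contain at most $C$ marked positions in expectation.

Consider any $t$ consecutive nonperiodic positions. By a Chernoff bound, between $1$ and $\sqrt t$ of them have hash at most $t^{-3/4}$, except with probability $e^{-\Omega(t^{1/4})}$. For large $N$, a given piece therefore receives at most $N^{3/4}$ marked levels with probability at least $1-1/N$. If it receives more, use a *fallback*: mark only the first and last allowed positions and every $t$th position between them.

Every component left after deleting the marked edges of a piece has at most $Ct$ vertices and at most $C$ ends of marked edges. Apply $\operatorname{Rep}$ again. The new skeleton components have at most $CN^{3/4}$ vertices. For large $N$, all components now have at most $N^{1-c}$ vertices, for every seed.

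**Stability.** Deleting an isolated vertex costs $O(1)$. So let $G'=G-e$, with first replacements $H$ and $H'$. By Proposition 1(iii) and Lemma 7, these agree outside $C$ vertices and edges, with every vertex of $G$ identified with itself.

Give common components the same marks. At most $C$ pieces remain on each side, and apart from stubs they have the same vertex set $D$. Fallbacks on these pieces contribute $O(1)$ to the expected distance, so we ignore them.

From the chosen tubes, remove every block containing an end of a noncommon edge. The remaining intervals are tubes in both graphs. By Lemma 4, all but $Ct$ vertices of $D$ lie in at most $C$ disjoint segments, each shared by a chosen tube of $H$ and a chosen tube of $H'$.

Trim each segment by $Ct$ positions at both ends. By Lemma 3, we obtain an interval $J$ of positions on which the two coordinates agree up to shift and reflection. They also agree within distance $2\rho$ of $J$. The positions outside these intervals form at most $C$ intervals of total length at most $Ct$. They carry at most $C$ marked levels in expectation.

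Within $J$, the two markings coincide, except on the at most two runs that reach an end of $J$. On the part of such a run inside $J$, both markings use the same period $q$, spacing $\ell$ and least context class. Split this part at the midpoints of its two containing runs. After discarding at most $Ct$ positions, we have at most three intervals $[a,a']$ on which the markings are progressions
$$\alpha+\ell\mathbb Z\quad\text{and}\quad\beta+\ell\mathbb Z,\qquad\alpha,\beta\in[a,a+\ell).$$
Intervals shorter than $2\ell$ carry $O(1)$ marks and may be ignored. For the others put $m=\lfloor(a'-a)/\ell\rfloor-1$.

The contexts at $\alpha$ and $\beta$ are equal or reverses of each other. By Lemma 5, applied to the tube or its reversal, the marked stretches $(\alpha,\alpha+m\ell)$ and $(\beta,\beta+m\ell)$ are isomorphic.

The views at $\alpha$ and $\alpha+m\ell$ are equal. So the short stretch $(\alpha+m\ell,a')$ is isomorphic to $(\alpha,a'-m\ell)$. Consequently, the first marking of $(a,a')$ is within $C$ edits of the disjoint union of

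- the marked stretch $(\alpha,\alpha+m\ell)$, and
- the unmarked stretch $(a,a'-m\ell)$.

The same holds for $\beta$. Thus the two markings of $(a,a')$ are within $C$ edits of each other, including the cost of detaching and reattaching the stretch.

The marked graphs therefore have expected distance at most $C$. Lemma 7 completes the proof. □

### B.3. From Encodings to Grammars

A *grammar* is an acyclic collection of symbols $\xi$, each with a graph $G_\xi$. A symbol is either a *leaf*, representing one labelled vertex, or has a list of children. In the second case, $G_\xi$ is the disjoint union of the children's graphs with a specified list of added edges.

Each connected isomorphism type in the class being represented has a *start symbol* whose graph has that type. The grammar has *width* $a$ if every symbol has at most $a$ children and at most $a$ added edges. Its *depth* is the maximum height of an expansion. Let $\nu_G(\xi)$ count the occurrences of $\xi$ in the expansions of the components of $G$.

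**Lemma 8.** *Fix a marking rule that depends only on component types. Suppose a grammar of width $a$ and depth $k$ represents the components of the graphs $\operatorname{Rep}(H,F)$. Then the components of the graphs $H$ have a grammar of width $C(a+1)$ and depth $2k+1$. Its counts are those of $\operatorname{Rep}(H,F)$, with symbols renamed and some symbols omitted.*

*Proof.* Labels show whether a symbol represents part of a piece or part of a skeleton. For a piece symbol, delete the stubs from its graph and restore the original labels.

For a skeleton symbol $\xi$, call a gadget *complete* if all its vertices and edges are present in $G_\xi$. This is recognizable from $G_\xi$ and its labels. The new graph of $\xi$ will contain one piece, without stubs, for each complete gadget. It will contain one edge for each link of $G_\xi$ whose ends lie in complete gadgets.

Define these graphs from the leaves upward. Keep the children of $\xi$. For every gadget that is complete in $\xi$ but in none of its children, add the start symbol of its piece as a child, and fix an identification of the gadget with $Z_\tau$. Then add the edges not already supplied by the children.

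Gadgets are connected, so at most $a+1$ become complete at $\xi$. Every new edge corresponds to a link added at $\xi$ or incident with one of these gadgets. This gives the width bound. The depth is at most $2k+1$. Finally, omit all symbols whose new graph is empty.

The start symbol of a skeleton component now expands to the corresponding component of $H$. The choices of identification do not matter, because gadgets and pieces have the same automorphism actions on their stubs. Each gadget becomes complete exactly once, so each piece is expanded exactly once. This proves the claim about counts. □

For $\mathcal G(N_0)$, take one start symbol for each connected type, with its vertices as children. This grammar has constant width and depth, and one edit changes its counts by $O(1)$.

Starting from $N=n$, Proposition 2 reaches $\mathcal G(N_0)$ after $O(\log\log n)$ rounds. Each round multiplies the expected distance and the total number of vertices by at most $C$. Apply Lemma 8 twice per round, in reverse order. We obtain a seeded grammar for $\mathcal G(n)$ with width $a$ and depth $k$ satisfying

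$$a,k\le(\log_2n)^C,\qquad\mathbb E\|\nu_G-\nu_{G'}\|_1\le(\log_2n)^C\,d_0(G,G').\tag{4}$$

The total count $\|\nu_G\|_1$ is at most $n(\log_2n)^C$.

### B.4. From Grammars to a Numbering

We use the random-permutation rule of Berger et al. (2022). To number a set $S$ by $1,\dots,|S|$, give number $i$ to the unnumbered element that is least under the $i$th hash.

If one element is added to $S$, the two sets of unnumbered elements differ by one element at every stage. Number $i$ is assigned differently with probability $1/(|S|-i+2)$. So each insertion or deletion changes $O(\log(|S|+2))$ assignments in expectation.

Create *tokens* $(\xi,i)$ for $1\le i\le\nu_G(\xi)$. Each token has one *slot* for each of its children. Also create root slots $(\text{root},\xi,j)$, one for each component of $G$ with start symbol $\xi$.

Exactly $\nu_G(\xi)$ slots ask for $\xi$. Number these slots by the rule above, and fill slot number $i$ with the token $(\xi,i)$. The result is a forest of complete expansions, so it represents a graph isomorphic to $G$. Number its $n$ leaves by the same rule, and output that graph as $c_\omega(G)$. The construction depends only on the isomorphism class of $G$.

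To compare $G$ and $G'$, condition on the grammar and put
$$D=\|\nu_G-\nu_{G'}\|_1+3d_0(G,G').$$
The token sets differ in at most $D$ elements, and the slot sets in at most $aD$. In expectation, at most $CaD\log n$ slot assignments and leaf numbers change.

An output edge is specified by a token and by two paths of slots leading down to its ends. It is unchanged if that token, those slot assignments and the two leaf numbers are unchanged. A slot lies on at most $2ak$ such paths, and a leaf has degree at most $\Delta$. A node label changes only when its leaf changes. Therefore
$$\mathbb E\,h\big(c_\omega(G),c_\omega(G')\big)\le Ca^2k\log n\;\mathbb E D.$$
Together with (4) and $d_0\le(2\Delta+2)d$, this proves (1) with $L=(\log_2n)^C$.

### B.5. Running Time

All sets of boundary at most a constant within a component can be enumerated in polynomial time, by guessing their boundary edges. This finds solid sets, clusters, barriers and prefixes. To find a tube cover, guess the boundedly many entering and exiting edges, then find the blocks by dynamic programming over prefixes.

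Types, representatives and automorphism actions on stubs are computable by bounded-degree canonization (Babai and Luks, 1983). A piece's equivalence class is determined by its stub group and finitely many treewidth tests. The gadgets form a finite table depending only on $w$ and $\Delta$. Every choice made for a type is made by a deterministic algorithm on its canonical representative.

A replacement multiplies label lengths by at most $CN$, where $N$ is the current component bound. The logarithms of these bounds decrease geometrically, so labels keep polynomial length.

Processing two graphs makes polynomially many hash queries. Hashes with polynomial independence and precision therefore suffice. Breaking numbering ties lexicographically changes the expectation by an exponentially small amount. Such hashes have seeds of polynomial length. This completes the proof of Theorem 1. □

## C. Proof of Theorem 2

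Gallager (1963) gives a constant $\gamma>0$ and, for infinitely many $m$, a binary $m\times(3m/4)$ matrix $H$ with the following properties. Every row has three ones, every column has four, and every nonzero $\chi$ with $\chi^\top H=0$ has weight at least $\gamma m$.

For $x\in\mathbb F_2^m$, define $G_x$ as follows. Column $i$ gives two vertices $(i,0)$ and $(i,1)$. Row $j$ gives four vertices $(j,a)$, one for each assignment $a$ to its three columns with parity $x_j$. Join $(j,a)$ to $(i,a_i)$ for these columns. Label each vertex by its row or column, using distinct labels for rows and columns.

The graph has $n=11m/2$ vertices and maximum degree eight. Flipping $x_j$ costs at most eight edits. Swapping the column pairs selected by $u$ shows that $G_x\cong G_{x+Hu}$.

Consider a bijection from $G_x$ to $G_y$ with $k$ mismatches. On every column pair whose labels it preserves, it acts by a shift $u_i$. Put $u_i=0$ on the other pairs. We have $y_j=x_j+(Hu)_j$ unless a mismatch involves a vertex of row $j$ or the label of one of its six column vertices. Each mismatch affects at most four rows. Thus $x+y$ is within Hamming distance $4k$ of $\operatorname{Im}H$.

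Since $|\operatorname{Im}H|\le2^{3m/4}$, counting Hamming balls gives
$$\mathbb E\,d(G_x,G_y)=\Omega(m)$$
for independent uniform $x$ and $y$.

Fix a seed. Let $f(x)\in\{\pm1\}$ indicate whether a given entry of $c_\omega(G_x)$ has a given label. The function $f$ is invariant under $\operatorname{Im}H$, so its nonconstant Fourier characters have weight at least $\gamma m$. For uniform $j$,
$$\Pr[f(x)\ne f(x+e_j)]=\frac1m\sum_\chi|\chi|\,\hat f(\chi)^2\ge2\gamma\Pr[f(x)\ne f(y)].$$
Summing over entries and labels gives
$$\mathbb E\,h\big(c_\omega(G_x),c_\omega(G_{x+e_j})\big)\ge2\gamma\,\mathbb E\,d(G_x,G_y)=\Omega(n).$$
Average over the seed. Some fixed pair at edit distance at most eight has expected output distance $\Omega(n)$. □

## D. Proof of Theorem 3

The first step is a standard information bound for masked diffusion; see Li and Cai (2025). Fix $\omega$ and $\mathbf Y$, and let $Z_0=c_\omega(\mathbf X)$, with masked versions $Z_t$. Write $Z_{t,i}$ for entry $i$ and $Z_{t,-i}$ for the remaining entries.

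With the exact denoiser, each sampling step is the product of the true one-entry conditional laws. The chain rule bounds the KL divergence between the trajectories by
$$\sum_{t=1}^T\sum_iI(Z_{t-1,i};Z_{t-1,-i}\mid Z_t).$$

Entry $i$ is revealed at step $t$ with probability $1/T$, independently of the data and the other masks. Each term therefore equals
$$\frac1T\,I(Z_{0,i};Z_{t-1,-i}\mid Z_{t,-i}).$$
Summing over $t$ telescopes to at most $H(Z_{0,i})/T$.

Let $\pi_i$ be the probability that $Z_{0,i}$ differs from the corresponding entry of $c_\omega(\mathbf Y)$. Then
$$H(Z_{0,i})\le\pi_i\ln(eAn^2)+n^{-2}.$$
There are at most $n^2$ entries, and Theorem 1 gives $\mathbb E_\omega\sum_i\pi_i\le rL$. Finally, passing from trajectories to the isomorphism class of the output cannot increase KL divergence. □
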